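# Divergence Thresholds and Growth Exponents for Bounded-Action Minimax Hedging of Convex Path-Dependent Claims

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the $n$-round option-pricing game with a variance-constrained adversary and positions $|\Delta_m|\le B$. A convex nondecreasing payoff of the terminal price with Lipschitz constant $L$ is known to have value of order $e^{\sqrt{cn}}$ when $B<L$, and bounded value when $B\ge L$. We show that neither the threshold nor the exponent survives path dependence, and we determine what replaces them.

For every nonnegative convex claim that is Lipschitz in the supremum norm and under time changes, an optimal stopping problem defines a continuous profile $b$ on $[0,1]$. If $B>\max b$, the value converges to a finite stopping value. If $B<\max b$, it diverges. For all but countably many such $B$ it equals $\exp((\gamma+o(1))\sqrt{cn})$, where $\gamma=\sup\{t:b(t)>B\}$.

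The largest possible threshold is $L$ times the expected maximum of geometric Brownian motion. The lookback attains it, and we solve the lookback game exactly under tight support. For nondecreasing claims, the same profile gives the exponents under aggregate, $\ell_p$ and rolling-window budgets. Finally, bounded regret against unit-position comparators with $k\ge2$ holding intervals requires leverage of order $\sqrt k$, and this order suffices.

## 1. Introduction

In the game of Abernethy et al. (2012), a player hedges a claim against an adversary whose returns have conditional second moment about $c/n$. With unrestricted positions, the value of a convex terminal payoff tends to its Black–Scholes price. How large a position must the player be allowed for the value to stay finite, and how fast does it grow otherwise?

The paper *Sequential Minimax Games as Stacked Martingale Optimal Transport* (Anonymous, n.d.; henceforth SMOT) answers this for convex nondecreasing functions of the terminal price. The threshold is the Lipschitz constant $L$. Below it, the adversary raises the price at full speed, and the value has order $e^{\sqrt{cn}}$. An aggregate budget $\sum_m|\Delta_m|\le nB$ lowers the exponent from $1$ to $1-B/L$.

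We determine how far this picture extends. The simplest obstruction is the lookback $\max_m S_m$, which is convex, nondecreasing and $1$-Lipschitz. At $B=1$, its value is still at least of order $n^{-1/4}e^{\sqrt{cn}}$. It diverges for larger $B$ too, up to a threshold that depends on the volatility.

The adversaries that give the right exponents have three phases. They raise the price at full speed, play a martingale, and then possibly crash the price at a stopping time. A matching hedge shows that no more complicated adversary changes the threshold.

**Contributions.** All results concern the convex claims of Definition 2.2.

1. **Threshold, exponent and limit** (Theorem 3.3). The profile $b$ determines the threshold $B^*=\max b$. It also determines the growth exponent at all but countably many $B<B^*$. For $B>B^*$, we identify the limit of the value.
2. **The extremal claim** (Corollary 4.1 and Theorem 4.2). We find the optimal universal bound on $B^*/L$. The lookback attains it, and under tight support its value has a closed form for every $n$ and $B$.
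3. **General budgets** (Theorem 5.2). For nondecreasing claims, one formula covers per-step, aggregate, $\ell_p$ and rolling budgets. For terminal payoffs, a window of $\rho n$ rounds gives exponent $1-\rho B/L$. For such windows, this settles at the level of exponents the interpolation question in SMOT's Appendix C.
4. **Regret lower bounds** (Corollaries 6.1 and 6.2). Leverage $\Theta(\sqrt k)$ is necessary and sufficient for bounded regret against $k$-interval comparators. We also raise the exponent of SMOT's aggregate regret bound from $1-B/L$ to $1$, which is optimal under tight support.

Proofs are in Appendix A.

## 2. Setup and the Position Profile

### 2.1. The game and the claims

**Definition 2.1 (Bounded-action game).** Fix $c,s>0$ and $B\ge0$. Put $h=h_n=\sqrt{e^{c/n}-1}$, and let $\zeta_n\in[h_n,1)$ tend to $0$. The case $\zeta_n=h_n$ is called *tight support*. Let $\widetilde{\mathcal T}_n$ be the set of laws on $[-\zeta_n,\zeta_n]$ with second moment at most $h^2$. Let $\mathcal T_n$ be the subset with mean zero.

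Prices satisfy $S_0=s$ and $S_m=S_{m-1}(1+T_m)$. The adversary chooses any process whose conditional return laws lie in $\widetilde{\mathcal T}_n$. The player holds $\Delta_m$ shares, where $\Delta_m$ is a Borel function of $S_0,\dots,S_{m-1}$. The value is

$$V_n^B=\inf_{|\Delta_m|\le B}\ \sup_S\ \mathbb E\Big[G(S)-\sum_{m=1}^n\Delta_m(S_m-S_{m-1})\Big].$$

A vector in $\mathbb R_+^{n+1}$ is identified with its linear interpolation on $[0,1]$. We write $s_m=s(1+h)^m$ for the pure-drift path.

For terminal payoffs, this is the game behind SMOT's Definition 3.1. Let $\mathcal C$ be the set of continuous functions $[0,1]\to\mathbb R_+$, with the supremum norm $\|\cdot\|$.

**Definition 2.2 (Admissible claim).** A convex function $G:\mathcal C\to\mathbb R_+$ is *admissible* if there are constants $L,Q$ such that

$$|G(\omega)-G(\omega')|\le L\|\omega-\omega'\|,\qquad |G(\omega\circ\psi)-G(\omega)|\le Q\|\omega\|\int_0^1|\psi'-1|$$

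for all $\omega,\omega'\in\mathcal C$ and all increasing piecewise-linear bijections $\psi$ of $[0,1]$. It is *nondecreasing* if $\omega\le\omega'$ implies $G(\omega)\le G(\omega')$.

These Lipschitz conditions adapt Assumption 2.1 of Dolinsky and Soner (2014). They cover terminal, Asian, lookback and drawdown payoffs.

The adversary can multiply the price by a large factor in $o(n)$ rounds, so we need paths with vertical edges. A *timed path* $(f,d)$ is a list of pieces $f_1,\dots,f_r\in\mathcal C$ with $f_i(1)=f_{i+1}(0)$, together with durations $d_i\ge0$ summing to $1$. If all durations are positive, $G(f,d)$ denotes $G$ of the concatenation in which $f_i$ takes time $d_i$.

**Lemma 2.3 (Timed paths and recession).** *Let $G$ be admissible. Then $G(f,d)$ extends continuously to all timed paths, and the following hold.*

*(a) For lists of equal length,*
$$|G(f,d)-G(f',d')|\le L\max_i\|f_i-f_i'\|+Q\max_i\|f_i\|\sum_i|d_i-d_i'|.\tag{1}$$

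*(b) If every piece of duration zero is constant, then $G(f,d)$ is $G$ of the concatenation.*

*(c) Replacing a monotone piece $f_j$ by the linear piece with the same endpoints changes $G(f,d)$ by at most $2Qd_j\max_i\|f_i\|$.*

*(d) As $y\to\infty$, $G_y:=G(y\,\cdot)/y$ converges on every timed path to a positively homogeneous claim $G^\infty$. The claims $G_y$ and $G^\infty$ are admissible with constants $L,Q$, and*
$$G(\omega+\omega')\le G(\omega)+G^\infty(\omega').\tag{2}$$

### 2.2. Rise, diffusion and crash

Let $X_v=\exp(\sqrt c\,Z_v-cv/2)$, where $Z$ is a Brownian motion with its usual filtration $(\mathcal F_v)$.

Take $a\ge0$, times $t,u\ge0$ with $t+u\le1$, a bit $\epsilon\in\{0,1\}$, and a continuous function $f\ge0$. Let $\pi^a_{t,u,\epsilon}(f)$ be the timed path with these five pieces:

1. the constant $a$, with duration $t$;
2. the line from $a$ to $f(0)$, with duration $0$;
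3. $v\mapsto f(uv)$, with duration $u$;
4. the line from $f(u)$ to $(1-\epsilon)f(u)$, with duration $0$;
5. the constant $(1-\epsilon)f(u)$, with duration $1-t-u$.

Thus $\epsilon=1$ is a crash to zero, and $\epsilon=0$ freezes the price. Let $\Sigma_t$ be the set of pairs $(\tau,\epsilon)$ in which $\tau\le1-t$ is a stopping time and $\epsilon$ is an $\mathcal F_\tau$-measurable bit.

**Definition 2.4 (Position profile).** The *profile* and the *crash-free profile* of $G$ are

$$b(t)=\sup_{(\tau,\epsilon)\in\Sigma_t}\frac{\mathbb E\,G^\infty(\pi^0_{t,\tau,\epsilon}(X))}{1+\mathbb E[\epsilon X_\tau]},\qquad b_0(t)=\mathbb E\,G^\infty(\pi^0_{t,1-t,0}(X)).$$

For an admissible claim $H$, put

$$J_H(t;a,x)=\sup_{(\tau,\epsilon)\in\Sigma_t}\mathbb E\big[H(\pi^a_{t,\tau,\epsilon}(xX))-B\epsilon xX_\tau\big],\qquad r_B(t)=J_{G^\infty}(t;0,1).$$

The numerator of $b(t)$ is the liability created by a rise at time $t$, per unit of the price reached. The denominator is what a player limited to one share can earn from the rise and the crash.

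**Lemma 2.5 (Regularity of the profile).** *The functions $b$, $b_0$ and $r_B$ are continuous, and $b(t)-B$ has the same sign as $r_B(t)-B$. If $G$ is nondecreasing, then $b=b_0=r_B$ and $J_G(0;s,s)=\mathbb E\,G(sX)$.*

## 3. Threshold and Exponent Under Action Bounds

The hedge comes from a martingale recursion with one added option. At any round, the adversary may send the price to zero for a fee of $B$ times the price.

**Definition 3.1 (Backward induction with a crash option).** For an admissible claim $H$, set $W_n^H=H$. For $m=n,\dots,1$ and $\mathbf x=(x_0,\dots,x_{m-1})\in\mathbb R_+^m$, set

$$\begin{aligned}U_m^H(\mathbf x,y)&=\max\{W_m^H(\mathbf x,y),\ W_m^H(\mathbf x,0)-By\},\\ W_{m-1}^H(\mathbf x)&=\max_{\mu\in\mathcal T_n}\mathbb E_\mu\,U_m^H(\mathbf x,x_{m-1}(1+T)).\end{aligned}\tag{3}$$

Put $R_{n,m}=W_m^{G^\infty}(0,\dots,0,1)$.

By convexity, this single option enforces the short-position bound at every history. The numbers $R_{n,m}$ bound the long positions.

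**Proposition 3.2 (Finite-$n$ hedge).** *Let $G$ be admissible and $0\le m_0\le n$. There is a strategy with $\Delta_m=0$ for $m\le m_0$ and $-B\le\Delta_m\le R_{n,m}$ for $m>m_0$ whose worst-case loss is at most*

$$G(0)+2Le^{c/2}s_{m_0}.$$

*For $m_0=0$, its loss is also at most $W_0^G(s)$. If $G$ is nondecreasing, one can take $\Delta_m\ge0$.*

**Theorem 3.3 (Threshold, exponent and limit).** *Let $G$ be admissible and $B^*=\max_t b(t)$. Under Definition 2.1:*

*(a) If $B>B^*$, then $V_n^B\to J_G(0;s,s)<\infty$. For nondecreasing $G$, this limit is the Black–Scholes price $\mathbb E\,G(sX)$.*

*(b) If $B<B^*$, put $\gamma_-=\sup\{t:b(t)>B\}$ and $\gamma_+=\sup\{t:b(t)\ge B\}$. Then*

$$0<\gamma_-\le\liminf_n\frac{\log V_n^B}{\sqrt{cn}}\le\limsup_n\frac{\log V_n^B}{\sqrt{cn}}\le\gamma_+.$$

*We have $\gamma_-=\gamma_+$ for all but countably many $B<B^*$. If $b$ is constant or strictly decreasing, equality holds for every $B<B^*$.*

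*Remark 3.4 (Scope).* None of these quantities depends on $\zeta_n$. The theorem therefore covers both tight support and the wider supports of Abernethy et al. (2012). It makes no assertion at $B=B^*$, and it does not determine prefactors.

## 4. The Lookback and the Largest Threshold

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The expected maximum of $X$ is

$$\ell(u):=\mathbb E\max_{v\le u}X_v=\Big(2+\frac{cu}2\Big)\Phi\Big(\frac{\sqrt{cu}}2\Big)+\sqrt{cu}\,\varphi\Big(\frac{\sqrt{cu}}2\Big).\tag{4}$$

It increases strictly from $\ell(0)=1$.

**Corollary 4.1 (Optimal universal threshold).** *Every admissible claim with Lipschitz constant $L>0$ satisfies $b(t)\le L\ell(1-t)$, and hence $B^*\le L\ell(1)$. Equality holds for $G(\omega)=L\max\omega$. For this claim and $L\le B<L\ell(1)$,*

$$V_n^B=\exp\Big(\big(1-\ell^{-1}(B/L)+o(1)\big)\sqrt{cn}\Big).$$

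At $c=0.1$, the value used in SMOT's experiments, $\ell(1)\approx1.278$. As $c\to\infty$, $\ell(1)\sim c/2$. Thus no fixed multiple of $L$ prevents divergence at all volatilities.

**Theorem 4.2 (Exact lookback value).** *Let $G(\omega)=\max\omega$. Let $\lambda_j=\mathbb E\max_{i\le j}Y_i$, where $Y_0=1$ and $Y$ has independent, equally likely returns $\pm h$. For every $B\ge0$,*

$$V_n^B\ \ge\ s\Big[B+\max_{0\le j\le n}(1+h)^{n-j}(\lambda_j-B)\Big],\tag{5}$$

*with equality under tight support. At $B=1$, the right side is*

$$(1+o(1))\,\frac{s}{\sqrt{\pi e}}\Big(\frac cn\Big)^{1/4}e^{\sqrt{cn}-c/2}.$$

The term $j=0$ in (5) comes from the pure-drift adversary of SMOT, which gains nothing at $B=1$. The divergence comes from spending the last $\Theta(\sqrt n)$ rounds on martingale play.

## 5. Aggregate and Rolling-Budget Rates

Identify $(\Delta_m)$ with the step function equal to $\Delta_m$ on $((m-1)/n,m/n]$.

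**Definition 5.1 (Budget seminorm).** A *budget seminorm* is a seminorm $N$ on the bounded measurable functions on $(0,1]$ with two properties:

- if $|f|\le|g|$, then $N(f)\le N(g)$;
- delay does not increase it, that is, $N(f(\cdot-u)\mathbf 1_{(u,1]})\le N(f)$.

Let $V_n^{N,B}$ be the value when the per-step bound is replaced by $N(\Delta)\le B$ on every path.

The supremum norm gives the per-step bound, and the $L^1$ norm gives the aggregate budget. The rolling seminorm is

$$N_\rho(f)=\sup_{0\le a\le1-\rho}\frac1\rho\int_a^{a+\rho}|f|,\qquad 0<\rho\le1.$$

When $\rho n$ is an integer, it bounds the average absolute position over every $\rho n$ consecutive rounds.

**Theorem 5.2 (General budgets).** *Let $G$ be admissible, let $N$ be a budget seminorm, and put $\beta(t)=N(b_0\mathbf 1_{(t,1]})$. Use the convention $\sup\emptyset=0$.*

*(a) We have*
$$\liminf_n\frac{\log(1+V_n^{N,B})}{\sqrt{cn}}\ge\sup\{t:\beta(t)>B\}.$$

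*(b) If $G$ is nondecreasing, then*
$$\limsup_n\frac{\log(1+V_n^{N,B})}{\sqrt{cn}}\le\sup\{t:\beta(t)\ge B\}.$$
*If also $\beta(0)<B$, then $V_n^{N,B}\to\mathbb E\,G(sX)$.*

For SMOT's payoffs, $b_0\equiv L$. When $B<L$, the exponent is therefore $1-(B/L)^p$ under $\sum_m|\Delta_m|^p\le nB^p$ with $p\ge1$, and $1-\rho B/L$ under $N_\rho$. Both families interpolate between SMOT's two exponents.

For the Asian call, $b_0(t)=1-t$. Its aggregate threshold is $1/2$, and below it the exponent is $1-\sqrt{2B}$.

## 6. Examples and Regret Bounds

In the table, $g$ is convex and nondecreasing with Lipschitz constant $L$, and $K$ is a strike.

| Claim | $b(t)$ | Exponent for $B<B^*$ | Limit for $B>B^*$ |
|---|---|---|---|
| $g(\omega(1))$ | $L$ | $1$ | Black–Scholes |
| $(K-\omega(1))_+$ | $0$ | no such $B$ | $\mathbb E(K-(B\wedge1)sX_1)_+$ |
| $(\int_0^1\omega-K)_+$ | $1-t$ | $1-B$ | Black–Scholes |
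| $\max\omega$ | $\ell(1-t)$ | $1-\ell^{-1}(B\vee1)$ | $s\ell(1)$ |
| $\max\omega-\omega(1)$ | $\max\{\ell(1-t)-1,\ \ell(1-t)/2\}$ | $1-\ell^{-1}(1\vee\min\{2B,B+1\})$ | $s(\ell(1)-(B\wedge1))$ |

The last row shows that the crash phase is needed. When $\ell(1)<2$, it raises the threshold from $\max b_0=\ell(1)-1$ to $\ell(1)/2$.

Regret is also the value of a convex claim. Put

$$G^{(k)}(\omega)=\max_{0=t_0\le\dots\le t_k=1}\ \sum_{i=1}^k|\omega(t_i)-\omega(t_{i-1})|.$$

This is the best hindsight profit from positions in $[-1,1]$ that are constant on each of $k$ intervals. The value $V_n^B$ of $G^{(k)}$ is the minimax expected regret against that class.

**Corollary 6.1 (Leverage needed for tracking).** *Let $k\ge2$, $\kappa_1=\sqrt c\,\varphi(\sqrt c/2)$ and $\kappa_2=\sqrt{8(e^c-1)}$. The profiles of $G^{(k)}$ satisfy*

$$1+\kappa_1\sqrt{k(1-t)}\le b_0(t)\le b(t)\le1+\kappa_2\sqrt{k(1-t)}.$$

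*Hence the regret is bounded in $n$ if $B>1+\kappa_2\sqrt k$. If $1\le B<1+\kappa_1\sqrt k$, it is at least*

$$\exp\Big(\Big(1-\frac{(B-1)^2}{\kappa_1^2k}-o(1)\Big)\sqrt{cn}\Big).$$

In particular, a comparator with the player's own position limit and a single switch already forces exponent $1$.

**Corollary 6.2 (Aggregate pathwise regret).** *Fix any $B,L>0$. Every strategy with $\sum_m|\Delta_m|\le nB$ satisfies*

$$\sup_{|T_m|\le h}\ \sum_m\big(L|S_m-S_{m-1}|-\Delta_m(S_m-S_{m-1})\big)\ \ge\ e^{(1-o(1))\sqrt{cn}}.$$

*The zero strategy keeps the left side at most $L(s_n-s)$, so the exponent is optimal.*

SMOT's Corollary 4.3 gives the lower exponent $1-B/L$ for this regret.

**Related work.** The game is due to Abernethy et al. (2012), following DeMarzo et al. (2006), and they raised the question of bounded capital. SMOT is the closest work. We take from it the share bound, the aggregate budget, the pure-drift path and the idea of leaving early rounds unhedged. Gofer and Mansour (2011) bound lookback prices by regret minimization.

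For constrained superhedging, Cvitanić and Karatzas (1993) give a dual control problem, and Fahim and Huang (2016) give a model-independent duality in discrete time. Broadie et al. (1998) price by modifying the payoff, which is known as face-lifting; the put in our table is an instance of that principle. Schmock et al. (2002) treat exotic options by singular control. Those two papers constrain fractions of wealth. Constraints on the number of shares are studied by Chassagneux et al. (2015) and, for bounded terminal conditions, by Bouchard et al. (2014). These works describe constrained prices, whereas our main concern is when and how fast the discrete values diverge.

Replacing monotone control by stopping is a classical idea (Karatzas and Shreve, 1984). Our use of Skorokhod embedding follows the approach of Kifer (2006). Switching comparators go back to Herbster and Warmuth (1998).

We leave open nonconvex claims, the case $B=B^*$, and matching upper bounds for non-monotone claims under general budgets.

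## References

Abernethy, J., Frongillo, R., and Wibisono, A. Minimax option pricing meets Black–Scholes in the limit. In *STOC*, pp. 1029–1040, 2012.

Anonymous. Sequential minimax games as stacked martingale optimal transport. Manuscript submitted to ICML, n.d.

Bouchard, B., Elie, R., and Moreau, L. Regularity of BSDEs with a convex constraint on the gains-process. arXiv:1409.5369, 2014.

Broadie, M., Cvitanić, J., and Soner, H. M. Optimal replication of contingent claims under portfolio constraints. *Review of Financial Studies*, 11:59–79, 1998.

Chacon, R. V. and Walsh, J. B. One-dimensional potential embedding. In *Séminaire de Probabilités X*, 1976.

Chassagneux, J.-F., Elie, R., and Kharroubi, I. When terminal facelift enforces delta constraints. *Finance and Stochastics*, 19, 2015.

Cvitanić, J. and Karatzas, I. Hedging contingent claims with constrained portfolios. *Annals of Applied Probability*, 3:652–681, 1993.

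DeMarzo, P., Kremer, I., and Mansour, Y. Online trading algorithms and robust option pricing. In *STOC*, pp. 477–486, 2006.

Dolinsky, Y. and Soner, H. M. Martingale optimal transport and robust hedging in continuous time. *Probability Theory and Related Fields*, 160, 2014.

Fahim, A. and Huang, Y.-J. Model-independent superhedging under portfolio constraints. *Finance and Stochastics*, 20, 2016.

Gofer, E. and Mansour, Y. Regret minimization algorithms for pricing lookback options. In *ALT*, pp. 234–248, 2011.

Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

Karatzas, I. and Shreve, S. E. Connections between optimal stopping and singular stochastic control I. *SIAM Journal on Control and Optimization*, 22:856–877, 1984.

Kifer, Y. Error estimates for binomial approximations of game options. *Annals of Applied Probability*, 16:984–1033, 2006.

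Schmock, U., Shreve, S. E., and Wystup, U. Valuation of exotic options under shortselling constraints. *Finance and Stochastics*, 6:143–172, 2002.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

## A. Full Proofs

For an admissible claim $H$, write

$$\Psi_H(t,u;a,x)=\max_{\epsilon\in\{0,1\}}\big[H(\pi^a_{t,u,\epsilon}(xX))-B\epsilon xX_u\big].$$

At a stopping time $\tau$, a maximizing bit can be chosen $\mathcal F_\tau$-measurably. Therefore

$$J_H(t;a,x)=\sup_{\tau\le1-t}\mathbb E\,\Psi_H(t,\tau;a,x).$$

### A.1. Claims and profiles (Lemmas 2.3 and 2.5)

*Proof of Lemma 2.3.* Changing positive durations from $d$ to $d'$ is a piecewise-linear time change with $\int|\psi'-1|=\sum_i|d_i-d_i'|$. This gives (1) for positive durations. The continuous extension therefore exists and satisfies (1).

For (b), give each piece of duration zero a small positive duration and rescale the others. The resulting concatenations converge uniformly to the original one.

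For (c), suppose first that all durations are positive and that $f_j$ is strictly monotone and piecewise linear. Straightening $f_j$ is then a time change supported on an interval of length $d_j$, so $\int|\psi'-1|\le2d_j$. A constant $f_j$ is already linear. The remaining cases follow by approximation and (1).

For (d), the quotient $(G(y\omega)-G(0))/y$ is bounded and nondecreasing in $y$, so it converges. Each $G_y$ is admissible with constants $L,Q$, and hence so is the limit. Since (1) is uniform in $y$, the convergence extends to all timed paths. Finally, for $y\ge1$, convexity gives

$$G(\omega+\omega')-G(\omega)\le\frac{G(\omega+y\omega')-G(\omega)}y,$$

and the right side tends to $G^\infty(\omega')$. □

*Proof of Lemma 2.5.* By (1), $\Psi_{G^\infty}(t,u;0,1)$ is pathwise continuous on the compact triangle $t+u\le1$. Its absolute value is at most $(L+B)\max_{v\le1}X_v$. Write

$$r_B(t)=\sup_{\tau\le1}\mathbb E\,\Psi_{G^\infty}(t,\tau\wedge(1-t);0,1).$$

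Dominated convergence, applied to the pathwise modulus of continuity, shows that $r_B$ is continuous. The same argument applies to $b_0$.

For a pair in $\Sigma_t$, let $A$ be the numerator in the definition of $b(t)$, and let $p=\mathbb E[\epsilon X_\tau]\in[0,1]$. Then

$$A-Bp-B=(1+p)\Big(\frac A{1+p}-B\Big),\qquad 1\le1+p\le2.$$

Taking suprema shows that $r_B(t)-B$ and $b(t)-B$ have the same sign. Thus $\{b>B\}$ and $\{b<B\}$ are open for every $B\ge0$. Since $b\ge0$, it is continuous.

Now let $H$ be nondecreasing, as $G^\infty$ is whenever $G$ is. Replacing $\epsilon$ by $0$ cannot decrease $H(\pi^a_{t,\tau,\epsilon}(xX))$. Also

$$H(\pi^a_{t,\tau,0}(xX))=H(\pi^a_{t,1-t,0}(xX_{\cdot\wedge\tau})).$$

To see this, give the second piece duration $\eta$ and multiply the other durations by $1-\eta$. The two concatenations coincide. Apply Lemma 2.3(b) and let $\eta\to0$.

Since $X_{v\wedge\tau}=\mathbb E[X_v\mid\mathcal F_\tau]$, conditional Jensen shows that $(\tau,\epsilon)=(1-t,0)$ is optimal in each supremum of Definition 2.4. This proves the last assertions. □

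### A.2. The hedge (Proposition 3.2)

**Lemma A.1 (One round).** *Suppose all difference quotients of $f:\mathbb R_+\to\mathbb R$ lie in $[p_-,p_+]$, and let $x>0$. Some $\Delta\in[p_-,p_+]$ satisfies*

$$\sup_{\mu\in\widetilde{\mathcal T}_n}\mathbb E_\mu[f(x(1+T))-\Delta xT]\le\max_{\mu\in\mathcal T_n}\mathbb E_\mu f(x(1+T)).$$

*Proof.* The objective is continuous and affine in each of $\Delta$ and $\mu$, and both range over compact convex sets. By the minimax theorem (Sion, 1958), it suffices to find a suitable $\Delta$ for each fixed $\mu$.

If $\mathbb ET>0$, put $T'=\kappa T_+-T_-$, where $\kappa=\mathbb ET_-/\mathbb ET_+$. Then $T'\le T$ and $|T'|\le|T|$, and the law of $T'$ lies in $\mathcal T_n$. Moreover,

$$\mathbb Ef(x(1+T))\le\mathbb Ef(x(1+T'))+p_+x\,\mathbb ET.$$

So $\Delta=p_+$ works. If $\mathbb ET<0$, shrink $T_-$ instead and take $\Delta=p_-$. If $\mathbb ET=0$, any $\Delta$ works. □

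Backward induction shows that all functions in (3) are nonnegative, Lipschitz and jointly convex. It also shows that $W_m^H(\mathbf x,0)=H(\mathbf x,0,\dots,0)$.

Call a martingale $Y_0=1,Y_1,\dots,Y_n$ *saturated* if it has finitely many paths and its conditional return laws lie in $\mathcal T_n$ with second moment exactly $h^2$. Then $\mathbb EY_n^2=e^c$, so Doob's inequality gives

$$\mathbb E\max_jY_j^2\le4e^c.\tag{6}$$

**Lemma A.2 (Unrolling).** *Let $\mathbf x=(x_0,\dots,x_m)$. There are a saturated $Y$, a stopping time $\nu\le n-m$ of $Y$, and a random bit $\epsilon\le\nu$, with $\nu=n-m$ when $\epsilon=0$, such that*

$$W_m^H(\mathbf x)=\mathbb E\big[H(\mathbf x,x_mY_1,\dots,x_mY_{\nu-\epsilon},0,\dots,0)-B\epsilon x_mY_\nu\big].\tag{7}$$

*Proof.* Take a maximizing law in (3). The symmetric law on $\pm\zeta_n$ dominates every mean-zero law on $[-\zeta_n,\zeta_n]$ in convex order. Mixing with it therefore raises the second moment to $h^2$ without decreasing the objective. By Carathéodory's theorem, some law with at most four atoms has the same mean, second moment and objective.

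Use such laws at every node after $\mathbf x$, and append symmetric $\pm h$ returns to reach length $n$. Let $\nu$ be the first step at which the second term of $U^H$ is strictly larger than the first, and set $\epsilon=1$. If there is no such step, set $\nu=n-m$ and $\epsilon=0$. Iterating (3) gives (7). □

*Proof of Proposition 3.2.* The function $y\mapsto U_m^G(\mathbf x,y)+By$ is convex and is minimized at $y=0$. It is therefore nondecreasing, so the slopes of $U_m^G(\mathbf x,\cdot)$ are at least $-B$.

Inequality (2) passes through both operations in (3). Hence

$$U_m^G(\mathbf z+\mathbf z')\le U_m^G(\mathbf z)+U_m^{G^\infty}(\mathbf z')\qquad(\mathbf z,\mathbf z'\in\mathbb R_+^{m+1}).$$

Homogeneity and $R_{n,m}\ge0$ give $U_m^{G^\infty}(0,\dots,0,y)=yR_{n,m}$. So the slopes are at most $R_{n,m}$. If $G$ is nondecreasing, induction shows that $U_m^G=W_m^G$ is nondecreasing, and the slopes are at least $0$.

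For $m>m_0$, play the smallest action supplied by Lemma A.1 for $f=U_m^G(S_0,\dots,S_{m-1},\cdot)$ and these slope bounds. The set of valid actions has a closed graph, so this choice is lower semicontinuous and hence Borel. Since $W_m^G\le U_m^G$, every adversary satisfies

$$\mathbb E\big[W_m^G(S_0,\dots,S_m)-\Delta_m(S_m-S_{m-1})\,\big|\,S_0,\dots,S_{m-1}\big]\le W_{m-1}^G(S_0,\dots,S_{m-1}).$$

The loss is therefore at most $\mathbb E\,W_{m_0}^G(S_0,\dots,S_{m_0})$. By (6) and (7),

$$W_{m_0}^G(\mathbf x)\le G(0)+2Le^{c/2}\max_ix_i.$$

Finally, the conditional mean of $|T_m|$ is at most $h$. Thus $\mathbb ES_m\le s_m$, and

$$\mathbb E\max_{m\le m_0}S_m\le s+\sum_{m=1}^{m_0}\mathbb E|S_m-S_{m-1}|\le s+\sum_{m=1}^{m_0}hs_{m-1}=s_{m_0}.\qquad\square$$

### A.3. Passage to the limit

The three lemmas below also hold along subsequences of $n$, with the same proofs.

**Lemma A.3 (Embedding).** *For each $n$, let $Y$ be saturated. It can be realized as $Y_j=X_{\theta_j}$ for stopping times $0=\theta_0\le\dots\le\theta_n$, with the prescribed conditional laws given $\mathcal F_{\theta_j}$. Let $\bar Y$ be its linear interpolation on $[0,1]$. Then, in probability,*

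$$\max_j|\theta_j-j/n|\to0,\qquad\sup_{v\le1}|\bar Y(v)-X_v|\to0.$$

*Proof.* A finitely supported law with mean $1$ is embedded in $X$ by finitely many interval exits (Chacon and Walsh, 1976). Split its atoms into a lower and an upper group, run until $X$ hits the mean of one group, and repeat within that group. Up to the resulting time $\sigma$, the process stays in $[1-\zeta_n,1+\zeta_n]$. Therefore

$$h^2=\mathbb E(X_\sigma-1)^2=c\,\mathbb E\int_0^\sigma X_v^2\,dv$$

gives $\mathbb E\sigma=(1+o(1))/n$, uniformly in the law. The same identity, applied from time $v$ onward, gives

$$\mathbb E(\sigma-v)_+\le\frac{\zeta_n^2}{c(1-\zeta_n)^2}\,\mathbb P(\sigma>v).$$

Integrating over $v$ yields $\mathbb E\sigma^2=O(\zeta_n^2/n)$.

Embed the returns successively, using the strong Markov property. The compensator of $\theta_j$ is $j/n+o(1)$, uniformly in $j$. The martingale part has second moment $O(\zeta_n^2)$. Doob's inequality proves the first limit. The second follows from uniform continuity of $X$ on $[0,2]$. □

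Below, every payoff (after the indicated normalization) is bounded in absolute value by a constant times $1+\max_jY_j+\max_{v\le1}X_v$. By (6), convergence in probability therefore implies convergence in $L^1$.

**Lemma A.4 (Upper limit).** *Let $H$ be admissible and $m=m_n$, with $m/n\to t$. Assume $a=x$ whenever $m=0$. Then*

$$\limsup_nW_m^H(a,\dots,a,x)\le J_H(t;a,x).$$

*In particular, $\limsup_nR_{n,m}\le r_B(t)$.*

*Proof.* Apply Lemmas A.2 and A.3. For $m\ge1$, the path in (7) splits into five pieces with durations

$$\frac{m-1}n,\quad\frac1n,\quad\frac{\nu-\epsilon}n,\quad\frac\epsilon n,\quad\frac{n-m-\nu}n.$$

The pieces are the constant $a$, the line from $a$ to $x$, the function $v\mapsto x\bar Y(v(\nu-\epsilon)/n)$, the line to $(1-\epsilon)xY_{\nu-\epsilon}$, and a constant. For $m=0$, give the first two pieces duration zero. Every piece of duration zero is constant, so Lemma 2.3(b) applies.

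The stopping time $\tau=\theta_\nu\wedge(1-t)$ satisfies $\tau-\nu/n\to0$ in probability. The five pieces and their durations therefore differ from those of $\pi^a_{t,\tau,\epsilon}(xX)$ by amounts tending to zero in probability. So does $Y_\nu-X_\tau$. By (1), the right side of (7) is at most $\mathbb E\,\Psi_H(t,\tau;a,x)+o(1)$. □

For the lower bounds, put $q=\lceil n^{3/4}\rceil$. Then $q/n\to0$ and $qh\to\infty$.

Let $0\le m\le n-q$ with $m/n\to t$, and fix a stopping time $\tau\le1-t$. Embed the walk $Y$ with symmetric returns $\pm h$, and set

$$\nu=\min\{j:\theta_j\ge\tau\}\wedge(n-m-q),$$

where $\min\emptyset=\infty$. This is a stopping time for $(\mathcal F_{\theta_j})$, and $\nu/n\to\tau$ in probability.

For $\epsilon\in\{0,1\}$, define a price path $S^\epsilon$. Its first $m$ returns equal $h$, its next $\nu$ returns are those of $Y$, and all later returns equal $-\epsilon h$.

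**Lemma A.5 (Three-phase adversary).** *For each $\epsilon$, the following limits hold in $L^1$, as does $Y_\nu\to X_\tau$.*

*(a) If $t>0$, then $G(S^\epsilon)/s_m\to G^\infty(\pi^0_{t,\tau,\epsilon}(X))$.*

*(b) If $m=0$, then $G(S^\epsilon)\to G(\pi^s_{0,\tau,\epsilon}(sX))$.*

*Proof.* The limit of $Y_\nu$ follows from Lemma A.3. For (a), cut $S^\epsilon/s_m$ at rounds $m-q$, $m$, $m+\nu$ and $m+\nu+q$.

- The first piece is at most $(1+h)^{-q}$, which tends to $0$.
- The second and fourth pieces are monotone, with duration $q/n$. Straighten them using Lemma 2.3(c).
- The third piece is $v\mapsto\bar Y(v\nu/n)$. It converges uniformly in probability to $v\mapsto X_{v\tau}$.
- The fifth piece is within $(1-h)^qY_\nu$ of the constant $(1-\epsilon)Y_\nu$.

The durations converge in probability to $(t,0,\tau,0,1-t-\tau)$. The constants in Lemma 2.3 are the same for every $G_y$. Hence

$$G(S^\epsilon)/s_m-G_{s_m}(\pi^0_{t,\tau,\epsilon}(X))\to0$$

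in probability. Since $s_m\to\infty$, Lemma 2.3(d) gives (a).

For (b), argue in the same way without rescaling. The first two pieces are now constant, with duration zero. □

### A.4. Threshold and exponent (Theorem 3.3)

*Proof of Theorem 3.3.*

*Upper bounds.* Suppose $b<B$ on $[t,1]$. For large $n$, we then have $R_{n,m}\le B$ for every $m\ge\max(1,tn)$. Otherwise, a subsequence with $m/n\to t'\in[t,1]$ would contradict Lemma A.4, because $r_B(t')<B$.

If $B>B^*$, take $t=0$. Proposition 3.2 and Lemma A.4 give $\limsup V_n^B\le J_G(0;s,s)$. This quantity is at most $G(0)+Ls\ell(1)$.

If $B<B^*$ and $\gamma_+<1$, take any $t\in(\gamma_+,1)$ and $m_0=\lceil tn\rceil$. Proposition 3.2 gives $V_n^B\le e^{(t+o(1))\sqrt{cn}}$. If $\gamma_+=1$, take $m_0=n$.

*Lower bounds.* Let the adversary play $S^\epsilon$, choosing $\epsilon$ after round $m+\nu$ to maximize $G(S^\epsilon)-B\epsilon s_mY_\nu$. All returns lie in $[-h,h]$, so this adversary is feasible.

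The player gains at most $B(s_m-s)$ in the first phase. The expected gain in the second phase is zero, since it is a stopped martingale transform. The gain in the third phase is at most $B\epsilon s_mY_\nu$. Thus

$$V_n^B\ge\mathbb E\max_\epsilon\big[G(S^\epsilon)-B\epsilon s_mY_\nu\big]-B(s_m-s).\tag{8}$$

Take $m=0$, apply Lemma A.5(b), and optimize over $\tau$. This gives $\liminf V_n^B\ge J_G(0;s,s)$ and proves (a).

Next let $t>0$ satisfy $b(t)>B$, and take $m=\lfloor tn\rfloor-q$. By (8) and Lemmas A.5(a) and 2.5,

$$\liminf_n V_n^B/s_m\ge r_B(t)-B>0.$$

Since $\log s_m=(t+o(1))\sqrt{cn}$, the lower bound $\gamma_-$ follows. Continuity of $b$ gives $\gamma_->0$.

*Coincidence of the exponents.* If $B'<B$, then $\gamma_+(B)\le\gamma_-(B')$. The intervals $(\gamma_-(B),\gamma_+(B))$ are therefore disjoint, and only countably many are nonempty. The assertions for constant and strictly decreasing $b$ follow from the definitions. □

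### A.5. The lookback (Corollary 4.1 and Theorem 4.2)

*Proof of Corollary 4.1.* Put $\sigma=\sqrt{cu}$. For $y\ge0$, the reflection formula gives

$$\mathbb P\Big(\max_{v\le u}X_v\ge e^y\Big)=\Phi(-y/\sigma-\sigma/2)+e^{-y}\Phi(-y/\sigma+\sigma/2).$$

Integrating against $e^y\,dy$ and adding $1$ gives (4). The bound $G^\infty(\omega)\le L\|\omega\|$ gives $b(t)\le L\ell(1-t)$. For $G(\omega)=L\max\omega$, we have $b_0(t)=L\ell(1-t)$. Now apply Theorem 3.3. □

*Proof of Theorem 4.2.*

*Lower bound.* Play $T=h$ for $n-j$ rounds and symmetric $\pm h$ returns afterward. The loss is at least $s_{n-j}\lambda_j-B(s_{n-j}-s)$. Maximizing over $j$ gives (5).

*A hedge under tight support.* Let $x$ be the current price and $M$ the earlier maximum. Define $u_0(x,M)=x\vee M$ and

$$u_{j+1}(x,M)=\max\Big\{\frac{u^++u^-}2,\ u^+-Bhx\Big\},\qquad u^\pm=u_j(x(1\pm h),M\vee x).\tag{9}$$

By induction, $u_j$ is jointly convex and nondecreasing in $M$, and $u_j(x,M)\ge M=u_j(0,M)$. It is therefore nondecreasing in $x$ as well.

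The action $\Delta=\min\{B,(u^+-u^-)/(2hx)\}$ lies in $[0,B]$. It satisfies

$$u_j(x(1+T),M\vee x)-\Delta xT\le u_{j+1}(x,M)$$

at $T=\pm h$, and by convexity for all $|T|\le h$. Hence $V_n^B\le u_n(s,s)$.

*Solving the recursion.* Put $v_j(x,M)=\mathbb E[M\vee x\max_{i\le j}Y_i]$. These functions solve (9) with the second option removed. Each is convex and $\lambda_j$-Lipschitz in $x$, and

$$0\le v_{j+1}-v_j\le x(\lambda_{j+1}-\lambda_j).$$

Let $j^*$ be the first $j<n$ with $h(\lambda_j-B)>\lambda_{j+1}-\lambda_j$. Set $j^*=n$ if there is none.

We claim that $u_j=v_j$ for $j\le j^*$. Suppose $u_j=v_j$ and $j<j^*$. Both $u_{j+1}$ and $v_{j+1}$ depend on $M$ only through $M\vee x$, so assume $x\le M$. The second option in (9) is strictly larger exactly when $(u^+-u^-)/(2hx)>B$. By convexity, this quotient is largest at $x=M$. There the two options equal $M\lambda_{j+1}$ and $M((1+h)\lambda_j-Bh)$. The first is at least the second because $j<j^*$. This proves the claim, and it proves equality in (5) if $j^*=n$.

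Suppose $j^*<n$, and put $D=h(\lambda_{j^*}-B)>0$. The bounds on $v_j$ show that each option in (9) exceeds $u_{j^*}$ by at most $Dx$. So $u_{j^*+1}-u_{j^*}\le Dx$.

The operator in (9) is monotone. Adding $D'x$ to its input, with $D'\ge0$, adds at most $(1+h)D'x$ to its output. Therefore $u_{j+1}-u_j\le D(1+h)^{j-j^*}x$ for $j\ge j^*$. Summing gives

$$\frac{u_n(s,s)}s\le\lambda_{j^*}+D\,\frac{(1+h)^{n-j^*}-1}h=B+(1+h)^{n-j^*}(\lambda_{j^*}-B).$$

This proves equality in (5).

*Asymptotics at $B=1$.* Write the returns of $Y$ as $h\xi_i$, and let $\Xi_j=\sum_{i\le j}\xi_i$. For $j\le n$, the martingale

$$Y_j-1-h\Xi_j=h\sum_{i\le j}(Y_{i-1}-1)\xi_i$$

has second moment $O(h^4j^2)$. Doob's inequality gives

$$\lambda_j-1=h\,\mathbb E\max_{i\le j}\Xi_i+O(h^2j).$$

For simple random walk, $\mathbb E\max_{i\le j}\Xi_i\sim\sqrt{2j/\pi}$. Put $y=jh$ and consider

$$h^{-1/2}(1+h)^{-j}(\lambda_j-1).$$

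This quantity is $O(\sqrt y\,e^{-y/2})$ for all $j\le n$. It approaches $\sqrt{2y/\pi}\,e^{-y}$ uniformly for $y$ in compact subsets of $(0,\infty)$. Its maximum therefore tends to $1/\sqrt{\pi e}$, the value at $y=1/2$. Finally, $h\sim\sqrt{c/n}$ and $(1+h)^n\sim e^{\sqrt{cn}-c/2}$. □

### A.6. General budgets (Theorem 5.2)

*Proof of Theorem 5.2.*

(a) The value is nonnegative, since the adversary may keep the price constant. Fix $t>0$ with $\beta(t)>B$, and choose $\eta>0$ with $\beta(t)>B+3\eta N(1)$. Put $m_0=\lceil tn\rceil$.

For all large $n$ and every $m\in[m_0,n]$, some adversary plays $T=h$ for $m-q$ rounds, continues as a martingale with $|T|\le h$, and achieves

$$\mathbb E\,G(S)\ge(b_0(m/n)-\eta)\,s_{m-q}.\tag{10}$$

Otherwise, pass to a subsequence of failures with $m/n\to t'\ge t$. Lemma A.5(a), with $\tau=1-t'$ and $\epsilon=0$, then contradicts the continuity of $b_0$.

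Let $\delta_j$ be a feasible player's actions on the pure-drift path, with $\delta_j=0$ for $j\le0$. Then $N(\delta)\le B$. Put

$$\bar\delta_k=\sum_{i\ge0}h(1+h)^{-i-1}|\delta_{k-i}|.$$

The expected gain against the adversary in (10) is at most

$$\sum_{j\le m-q}|\delta_j|(s_j-s_{j-1})=s_{m-q}\,\bar\delta_{m-q}.$$

The sequence $(\bar\delta_{m-q})_{1\le m\le n}$ is a combination of delays of $|\delta|$, with nonnegative weights summing to at most $1$. Its seminorm is therefore at most $B$.

Suppose the worst-case loss is at most $\eta s_{m_0-q}$. Then (10) gives $b_0(m/n)\le\bar\delta_{m-q}+2\eta$ for every $m\ge m_0$. By uniform continuity of $b_0$, this implies $\beta(t)\le B+3\eta N(1)$ for large $n$, a contradiction. Hence

$$V_n^{N,B}\ge\eta s_{m_0-q}=e^{(t+o(1))\sqrt{cn}}.$$

(b) Lemmas 2.5 and A.4, with a subsequence argument, give

$$\max_m\,(R_{n,m}-b_0(m/n))_+\to0.$$

Let $\beta(t)<B$ and $m_0=\lceil tn\rceil$. The strategy of Proposition 3.2 satisfies $0\le\Delta\le(b_0+o(1))\mathbf 1_{(t,1]}$ on every path. It is therefore feasible for large $n$, and its loss is at most $e^{(t+o(1))\sqrt{cn}}$. The choice $m_0=n$ is always feasible. This proves the upper bound.

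If $\beta(0)<B$, take $m_0=0$. Lemmas A.4 and 2.5 give $\limsup V_n^{N,B}\le\mathbb E\,G(sX)$. Lemma A.5(b), with $\tau=1$ and $\epsilon=0$, gives the matching lower bound. □

### A.7. Examples and regret (Section 6)

*The table.* Rows one, three and four are nondecreasing claims. Their recession claims are $L\omega(1)$, $\int_0^1\omega$ and $\max\omega$, and Lemma 2.5 gives their profiles.

For the put, $G^\infty=0$. The stopping reward is

$$\max\{(K-sX_\tau)_+,\ K-BsX_\tau\}=(K-(B\wedge1)sX_\tau)_+.$$

It is convex in $X_\tau$, so $\tau=1$ is optimal.

For the last row, $G^\infty=G$. With $p=\mathbb E[\epsilon X_\tau]$, the numerator of $b(t)$ is

$$\mathbb E\max_{v\le\tau}X_v-1+p\ \le\ \ell(1-t)-1+p.$$

Dividing the right side by $1+p$, or subtracting $Bp$ from it, gives a monotone function of $p\in[0,1]$. Both endpoints are attained with $\tau=1-t$ and a constant bit. This gives the stated profile and limit.

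*Proof of Corollary 6.1.* The claim $G^{(k)}$ is homogeneous and admissible, with $L=2k$ and $Q=0$. Put $u=1-t$.

For the lower bound, split the diffusion piece into $k$ equal intervals, and include the rise from zero in the first. This gives

$$b_0(t)\ge1+(k-1)\,\mathbb E|X_{u/k}-1|.$$

For $v\le1$,

$$\mathbb E|X_v-1|=4\Phi(\sqrt{cv}/2)-2\ge2\sqrt{cv}\,\varphi(\sqrt c/2).$$

Since $k-1\ge k/2$, the lower bound follows.

For the upper bound, fix $a>0$. Let $M$ count the successive moves of size $a$ that $X$ completes by time $u$. Orthogonality of martingale increments gives

$$a^2\,\mathbb EM\le\mathbb E(X_u-1)^2\le u(e^c-1).$$

On $[0,u]$, the process $X$ stays within $a$ of a step function of total variation $aM$. Its absolute increments over any $k$ nonoverlapping intervals therefore sum to at most $2ka+aM$. Adding the rise and the crash gives

$$G^{(k)}(\pi^0_{t,\tau,\epsilon}(X))\le1+\epsilon X_\tau+2ka+aM.$$

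Hence $b(t)\le1+2ka+u(e^c-1)/a$. Taking the infimum over $a$ gives $b(t)\le1+\kappa_2\sqrt{ku}$. The regret statements follow from Theorem 3.3. □

*Proof of Corollary 6.2.* For every $k$, we have $L\sum_m|S_m-S_{m-1}|\ge LG^{(k)}(S)$. Apply Theorem 5.2(a) to $LG^{(k)}$ and the $L^1$ norm. Its proof uses only returns in $[-h,h]$, so the resulting bound also holds for the pathwise supremum.

By Corollary 6.1,

$$\beta(t)\ge\tfrac23L\kappa_1\sqrt k\,(1-t)^{3/2}.$$

For each $t<1$, this exceeds $B$ once $k$ is large. The lower exponent is therefore $1$. For the zero strategy, use $|S_m-S_{m-1}|\le hs_{m-1}$ and sum over $m$. □
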